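\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Optimal estimation for functional logistic regression when every curve may be partially contaminated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust procedures for functional logistic regression protect against a small proportion of atypical curves. This paper studies the case in which an adversary who sees the data may alter each curve on part of its domain. The curves are fully observed, the slope lies in a Sobolev ball of order $s$, and the unknown law of the covariate belongs to a nonparametric class of nondegenerate, light--tailed processes of regularity $H$. For every sample size and every list of measures of the altered sets, we find the minimax risk up to constants, both for prediction and for the slope. It is attained by one estimator, which depends on the class but not on the list. When all curves are altered on sets of measure $\ell$, the prediction error gains a term $\ell^{(1+H)\gamma/(\gamma+1+H)}$, with $\gamma=s+H+1/2$, times an explicit power of $\log(1/\ell)$. In this case two convex steps, tuned to $\ell$, are optimal. For Gaussian covariates with cosine eigenfunctions and regularly decaying eigenvalues, a fixed $\ell<1/2$ either can be undone exactly or rules out consistency, according to a quasi--analyticity criterion.
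\end{abstract}

\noindent\textbf{Keywords:} Cellwise Outliers; Functional Data Analysis; Logistic Regression Models; Minimax Rates; Robust Estimation

\noindent\textbf{AMS Subject Classification:} 62G35; 62R10; 62C20

\section{Introduction}

A binary response is often recorded together with a curve, such as a spectrum, a heart rate trace or a daily price profile. The functional logistic model for such data assumes that the pairs $(y_i,X_i)\in\{0,1\}\times L^2([0,1])$, $1\le i\le n$, are independent copies of $(y,X)$, where
\begin{equation}\label{model}
\PP(y=1\mid X)=F(\alpha_0+\langle X,\beta_0\rangle),\qquad F(t)=(1+e^{-t})^{-1}.
\end{equation}
Likelihood methods were analysed by Cardot and Sarda (2005) and M\"uller and Stadtm\"uller (2005), and Dou et al.\ (2012) obtained optimal rates for clean data. Robust alternatives are due to Denhere and Billor (2016), Mutis et al.\ (2022) and Kalogridis (2023). Our starting point is Boente and Valdora (2023). They project the curves on a basis $B_1,\dots,B_k$, apply the weighted $M$--estimators of Bianco and Yohai (1996) and Croux and Haesbroeck (2003), and derive rates of convergence under the uncontaminated model.

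These procedures treat a curve as a unit, to be kept or downweighted. However, many anomalies are local: a price spikes, or a sensor fails for a while. Hubert et al.\ (2015) call them isolated outliers. One of the scenarios simulated by Boente and Valdora (2023) also alters only part of the trajectory, though in a small proportion of the sample. When most curves have such a defect, downweighting cannot help. For instance, $B$--splines are linearly independent on suitable sets of arbitrarily small measure. Changing every curve on such a set can give any values to the products $\langle X_i,B_j\rangle$, and hence controls any estimator computed from them.

We therefore ask how well model \eqref{model} can be estimated when every curve may be wrong somewhere. Suppose that the curves have regularity $H$ and the slope has regularity $s$, in the sense made precise in Sections \ref{sec:est} and \ref{sec:res}, and put $\gamma=s+H+1/2$. Let a proportion $\varepsilon$ of the observations be arbitrary, and let each remaining curve be altered on a set of measure $\ell$. A particular case of our main result is that the minimax root mean squared prediction error is of order
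\begin{equation}\label{headline}
n^{-\gamma/(2\gamma+1)}+\varepsilon+\left\{\ell^{1+H}\log^{b}(e/\ell)\right\}^{\gamma/(\gamma+1+H)} .
\end{equation}
Here $b$ describes the tails of the covariate: $b=0$ for paths in a H\"older ball, and $b=1/2$ for sub--Gaussian tails. The general result allows a different measure for each curve.

Two opposite effects produce the last term. Smoothness acts as an error--correcting code, so that a curve altered on a set of measure $\ell$ can be repaired up to an area of about $\ell^{1+H}$. The remaining error is enough to hide a feature of the slope that is much wider than $\ell$. To hide it, the adversary moves a steep front by one short step in each curve, and these steps add up over the population to a change in a smooth direction.

Section \ref{sec:est} describes the contamination and the estimators. Section \ref{sec:res} gives the matching upper and lower bounds, a convex procedure and the results for Gaussian covariates. Section \ref{sec:concl} contains some final comments. The proofs are in the Appendix.

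\section{The estimators}\label{sec:est}

\subsection{Some related proposals}

For euclidean covariates, local anomalies are the cellwise outliers of Alqallaf et al.\ (2009). Raymaekers and Rousseeuw (2023) review the area, and Centofanti et al.\ (2026) give a recent regression method. Two optimality results are close to ours. Liu et al.\ (2021) study a Gaussian mean and show that exact linear relations between the coordinates weaken the adversary. Diakonikolas et al.\ (2025) study linear regression with Gaussian covariates when a fraction of each coordinate is corrupted. Both obtain lower bounds from couplings that change few coordinates, and we use the same principle. Their results do not apply to curves, whose values are nearly collinear without satisfying any exact relation.

The recovery of a single smooth function from corrupted values is considered by Moradi et al.\ (2026). The $L^1$ argument in our Lemma \ref{lem:repair} goes back to Logan's work on band--limited signals, see Donoho and Stark (1989). Minimax rates when whole observations are contaminated are given, among others, by Chen et al.\ (2016), Gao (2020) and Li and Neykov (2026). Our last step is a minimum distance method in the tradition of Donoho and Liu (1988).

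\subsection{Partial contamination of functional covariates}

A \emph{profile} is a vector $(\ell_1,\dots,\ell_n)\in[0,1]^n$. A \emph{contamination} with this profile is any rule, possibly randomized, that turns the clean sample into pairs $(\wt y_i,\wt X_i)\in\{0,1\}\times L^2([0,1])$ such that, for some permutation $\sigma$,
\[
\mathrm{Leb}\{t:\wt X_i(t)\ne X_i(t)\}\le\ell_{\sigma(i)},\qquad \wt y_i=y_i\ \text{ unless }\ \ell_{\sigma(i)}=1 .
\]
The sets, the new values and the permutation may depend on the whole sample and on its law. Only the contaminated pairs are observed. Profiles made of zeros and ones give the usual replacement contamination, which includes misclassified points.

\subsection{On the basis choice}

Fix $H,s,R>0$ and $b\ge0$, and put $\nu=H+1/2$ and $\gamma=s+\nu$. Fix an integer $r>\max(s,H+1)$. We use an orthonormal wavelet basis $\{\psi_\mu\}$ of $L^2([0,1])$ of class $C^r$, as constructed by Cohen et al.\ (1993). We write $|\mu|=j\ge0$ for the level of $\psi_\mu$, where level $0$ consists of the scaling functions. Only the following properties are needed.
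\begin{itemize}
\item Level $j$ has $\asymp2^j$ elements. Each $\psi_\mu$ is supported in an interval $I_\mu\subset[0,1]$ of length $\asymp2^{-j}$. An interval of length $\delta$ meets at most $C(1+2^j\delta)$ of these intervals.
\item $\|\psi_\mu^{(m)}\|_\infty\le C2^{j(m+1/2)}$ for $0\le m\le r$.
\item For $j\ge1$, $\psi_\mu$ is orthogonal to the polynomials of degree less than $r$.
\end{itemize}
The normalized scores of a curve are $z_\mu(x)=2^{|\mu|\nu}\langle x,\psi_\mu\rangle$, and $z(x)=(1,(z_\mu(x))_\mu)$. We identify $(\alpha,\beta)$ with $\theta=(\alpha,(2^{-|\mu|\nu}\langle\beta,\psi_\mu\rangle)_\mu)$, so that $\alpha+\langle x,\beta\rangle=\theta\cdot z(x)$. The parameter set is
\[
\Theta=\Big\{\theta:\ \alpha^2+\sum_\mu2^{2|\mu|\gamma}\theta_\mu^2\le R^2\Big\},
\]
which corresponds to a Sobolev ball of order $s$ for $\beta$. For a sequence $v$, $|v|$ is its euclidean norm, and $v^J$ is obtained by setting to zero the levels above $J$.

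\subsection{Repairing the curves and measuring the fit}

The construction uses three constants $L$, $\Lambda\ge1$ and $C_0$. Fix a level $J\ge0$. The set
\[
\B_J=\{x:\ |z_\mu(x)|\le L(J+|\mu|+1)^b\ \text{ for all }\mu\}
\]
is convex and compact in $C([0,1])$. The repaired curve $\wh X_i^J$ is a minimizer of $\mathrm{Leb}\{x\ne\wt X_i\}$ over $x\in\B_J$. It exists because this criterion is lower semicontinuous. All selections are taken to be measurable.

Next we build resistant versions of the linear forms $u\cdot z(x)$. Divide $I_\mu$ into $2r-1$ equal pieces. Draw independently a uniform point in each odd piece and a uniform point $T$ in $I_\mu$. Let $p_x$ be the polynomial of degree less than $r$ that interpolates $x$ at the first $r$ points, with $p_x=0$ when $|\mu|=0$. Put
\[
Q_\mu(x)=2^{|\mu|\nu}\,\mathrm{Leb}(I_\mu)\,\psi_\mu(T)\{x(T)-p_x(T)\}.
\]
If $\E^\circ$ denotes the average over these points, then $\E^\circ Q_\mu(x)=z_\mu(x)$. With Huber's score $\chi(t)=\max\{-1,\min(t,1)\}$, define for a unit vector $u=(u_0,(u_\mu)_{|\mu|\le J})$
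\[
G_u(x)=u_0+\sum_{|\mu|\le J}\Lambda\,\E^\circ\chi\big(u_\mu Q_\mu(x)/\Lambda\big).
\]
Let $\mathcal U_J$ be a minimal $1/\Lambda$--net of these unit vectors. The lack of fit of $\theta$ at level $J$ is
\[
T_J(\theta)=\max_{u\in\mathcal U_J}\Big|\frac1n\sum_{i=1}^n\big\{\wt y_i-F\big(\theta\cdot z^J(\wh X_i^J)\big)\big\}\,\chi\big(G_u(\wh X_i^J)\big)\Big| .
\]

\subsection{Selecting the size of the basis}

Let $\wh J$ be the largest $J\in\{-1,0,\dots,\lceil\log_2n\rceil\}$ for which the set
\[
\{\theta\in\Theta:\ T_j(\theta)\le C_02^{-j\gamma}\ \text{ for }0\le j\le J\}
\]
is not empty. The estimator $\wh\theta$, or $(\wh\alpha,\wh\beta)$, is any element of this set for $J=\wh J$. It makes no use of the profile.

\section{Consistency results}\label{sec:res}

We impose the following assumptions on the clean covariate, for some $K\ge1$.
\begin{description}
\item[A1] $(\E|z_\mu(X)|^q)^{1/q}\le Kq^b$ for all $\mu$ and all $q\ge1$.
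\item[A2] $\E\{v\cdot z(X)\}^2\le K^2|v|^2$ for all square summable $v$.
\item[A3] $\PP(|v\cdot z(X)|\ge|v|/K)\ge1/K$ for all square summable $v$.
\end{description}

\begin{remark}[\textbf{Comments on assumptions}]
With $b=0$, \textbf{A1} places the paths in a H\"older--Zygmund ball of order $H$. With $b>0$, they may be unbounded. Assumption \textbf{A3} is a quantitative identifiability condition. The scores may be dependent, and the wavelets need not be eigenfunctions of the covariance operator.

The three assumptions hold, with $b=1/2$ and some $K$, for any centred Gaussian process whose Cameron--Martin space is the Sobolev space of order $\nu$. Indeed, the covariance matrix of its scores is then bounded and has a bounded inverse. Examples are the Mat\'ern processes of smoothness $H$ and, with $H=1/2$, the untruncated process of the simulation study of Boente and Valdora (2023).
\end{remark}

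As in that paper, with unit weights, prediction is assessed by
\[
\pi^2(\theta,\theta')=\E\{F(\theta\cdot z(X))-F(\theta'\cdot z(X))\}^2,\qquad
\wt\pi^2(\theta,\theta')=\E\{(\theta-\theta')\cdot z(X)\}^2,
\]
where $X$ is a new clean curve. Clearly $\pi\le\wt\pi$. From now on, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $H,s,b,K,R$ and the basis.

\subsection{Optimal rates}

The effect at level $J$ of an alteration of measure $\ell$ turns out to be
\[
\Delta_J(\ell)=\min\big\{1,\ 2^J\ell,\ (J+1)^b(2^J\ell)^{1+H}\big\}.
\]
Given a profile, define
\[
D_J=\frac1n\sum_{i=1}^n\Delta_J(\ell_i),\qquad
\rho=\min_{J\ge0}\Big\{2^{-J\gamma}+\sqrt{2^J/n}+D_J\Big\}.
\]

\begin{theorem}\label{thm:upper}
There are constants $L,\Lambda,C_0$, depending only on $H,s,b,K,R$ and the basis, with the following property. Assume \eqref{model}, \textbf{A1} to \textbf{A3} and $\theta_0\in\Theta$. Then, for every $n$, every profile and every contamination with that profile,
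\[
\E\,\wt\pi^2(\wh\theta,\theta_0)\le C\rho^2,\qquad
\E\big(|\wh\alpha-\alpha_0|^2+\|\wh\beta-\beta_0\|^2\big)\le C\rho^{2s/\gamma}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is $K_0$, depending only on $H,s,b$ and the basis, with the following property. For every $n$ and every profile, there is a law of $X$ satisfying \textbf{A1} to \textbf{A3} with $K=K_0$ under which every estimator $\bar\theta$, with slope $\bar\beta$, satisfies
\[
\sup\E\,\pi^2(\bar\theta,\theta_0)\ge c\rho^2,\qquad
\sup\E\|\bar\beta-\beta_0\|^2\ge c\rho^{2s/\gamma}.
\]
The suprema are over $\theta_0\in\Theta$ and the contaminations with that profile. The estimator may use the law of $X$ and the profile.
\end{theorem}

Thus, for $K\ge K_0$, the estimator $\wh\theta$ is minimax up to constants for all profiles at once. Two cases can be made explicit.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If a proportion $\varepsilon$ of the $\ell_i$ equal $1$ and the others equal $\ell$, then $\rho$ has the order \eqref{headline}, where the last term is $0$ if $\ell=0$.
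\item[(b)] If $b=0$, a proportion $\kappa$ of the $\ell_i$ equal $\ell$ and the others vanish, then
\[
\rho\asymp n^{-\gamma/(2\gamma+1)}+\min\big\{\kappa,\ (\kappa\,\ell^{1+H})^{\gamma/(\gamma+1+H)}\big\}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The exponent of $\ell$ in \eqref{headline} exceeds $1$ exactly when $\gamma H>1+H$. In that case, altering a small fraction $\ell$ of every curve does less harm than replacing a fraction $\ell$ of the observations. When $\gamma H<1+H$, it does more harm. Part (b) shows that altering a proportion $\kappa$ of the curves on sets of measure $\kappa^{1/\gamma}$ is already as harmful, in order, as replacing them.
\end{remark}

\subsection{A convex procedure}

When all alterations have the same size, a simpler estimator is enough. Let $J^*$ be the smallest $J\ge0$ with $\sqrt{2^J/n}+D_J\ge2^{-J\gamma}$. Let $\check X_i$ minimize $\|\wt X_i-x\|_1$ over $x\in\B_{J^*}$. Let $\check\theta$ maximize the logistic likelihood of the pairs $(\wt y_i,\check X_i)$ over the vectors $\theta\in\Theta$ that vanish above level $J^*$. Both problems are convex.

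\begin{proposition}\label{prop:convex}
Assume \eqref{model}, \textbf{A1} to \textbf{A3} and $\theta_0\in\Theta$, and take $L$ as in Theorem \ref{thm:upper}. If $\ell_i=\ell<1$ for all $i$, then $\check\theta$ satisfies both bounds of that theorem.
\end{proposition}

\subsection{Gaussian covariates}

The least favourable law in Theorem \ref{thm:lower} is not Gaussian. The next result shows that the exponent of $\ell$ is the same for a known Gaussian law, unless $n$ is exponentially large in a power of $1/\ell$.

\begin{proposition}\label{prop:gauss}
Let the scores $z_\mu(X)$ be independent and standard normal. Let $\ell_i=\ell\in(0,1)$ for all $i$, and put $\rho_0=\ell^{(1+H)\gamma/(\gamma+1+H)}$. There is $c>0$ such that, whenever $\log n\le c\,\ell^{-\gamma/(\gamma+1+H)}$, the bounds of Theorem \ref{thm:lower} hold with $\rho_0$ in place of $\rho$.
\end{proposition}

Finally, we determine how smooth a Gaussian covariate must be for a fixed $\ell$ to be harmless. Assumptions \textbf{A1} to \textbf{A3} are not used here. Let $\phi_0=1$, $\phi_j(t)=\sqrt2\cos(j\pi t)$ and
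\[
X=\sum_{j\ge0}e^{-\omega(j)}\xi_j\phi_j,
\]
where the $\xi_j$ are independent and standard normal. We assume that $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing, that $\sum_je^{-2\omega(j)}<\infty$, and that $\omega(e^x)$ is convex for large $x$.

\begin{theorem}\label{thm:dich}
Let $X$ be as above and let $\ell_i=\ell\in(0,1/2)$ for all $i$.
\begin{enumerate}
\item[(a)] If $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then with probability one each $X_i$ can be recovered exactly from $\wt X_i$, whatever the contamination.
\item[(b)] If the integral is finite, there is an infinitely differentiable $\beta\ne0$ with the following property. When $\alpha_0=0$ and $\beta_0$ is any multiple of $\beta$, some contamination gives the sample exactly the law it has when $\theta_0=0$. Hence, no estimator is consistent for all $\theta_0\in\Theta$ and all contaminations.
\end{enumerate}
\end{theorem}

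For instance, $\omega(t)=t^a$ falls in case (a) when $a\ge1$. It falls in case (b) when $0<a<1$, although the paths are then infinitely differentiable.

\section{Conclusion}\label{sec:concl}

Under \textbf{A1} to \textbf{A3}, the functional logistic model can be estimated at a polynomial rate even when no curve is clean, provided that the altered sets shrink polynomially with $n$. The cost of any profile of alterations is determined, up to constants, by the averages $D_J$. The optimal procedures repair each curve before fitting the model.

The results have some limitations. The curves are observed on their whole domain and without measurement noise. The estimators use the constants of the class. The estimator that is optimal for all profiles involves a search over a net of exponential size, and we make no claim about its computational cost. Finally, the logarithmic factor in \eqref{headline} is shown to be necessary over the class. We do not know whether it is necessary for a given Gaussian law.

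\appendix
\section{Appendix}

Write $\tau_J=(J+1)^b$ and $\eta_J=\sqrt{2^J/n}+D_J$. Then $\eta_J\le\eta_{J+1}\le C\eta_J$ and $\eta_0\le2$. Since $J^*$ is the first level with $\eta_J\ge2^{-J\gamma}$, it follows that
\begin{equation}\label{star}
J^*\le\lceil\log_2n\rceil,\qquad \rho\asymp2^{-J^*\gamma},\qquad \eta_J\le C2^{-J^*\gamma}\quad\text{for }J\le J^*.
\end{equation}
The properties of the basis give, for any integrable $h$,
\begin{equation}\label{l1}
\sum_{|\mu|=j}|z_\mu(h)|\le C2^{j(1+H)}\|h\|_1 .
\end{equation}
Take $L=eK(4\gamma+4)^b$. By \textbf{A1} and Markov's inequality with $q=(4\gamma+4)(J+|\mu|+1)$, the constraint on $z_\mu(X)$ in $\B_J$ fails with probability at most $e^{-q}$. Summing over $\mu$,
\begin{equation}\label{box}
\PP(X\notin\B_J)\le C2^{-(4\gamma+4)J}.
\end{equation}
In particular, the wavelet series of $X$ converges uniformly with probability one. We denote by $P$ and $P_n$ the law of $(y,X)$ and the empirical measure of the clean sample.

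\subsection{Some preliminary results}

\begin{lemma}\label{lem:repair}
Let $x\in\B_J$ and $\mathrm{Leb}\{\wt x\ne x\}\le\ell\le1$. Let $\wh x$ minimize over $\B_J$ either the measure of disagreement with $\wt x$ or the $L^1$ distance to $\wt x$. Then $h=\wh x-x$ satisfies
\[
2^{J(1+H)}\|h\|_1\le C\big\{\tau_J(2^J\ell)^{1+H}+2^{-J\gamma}\big\}.
\]
\end{lemma}

\begin{proof}
If $\ell=0$, then $h=0$. Otherwise, let $A=\{\wt x\ne x\}$. For the first criterion, $h$ vanishes outside a set of measure $2\ell$. For the second,
\[
0\ge\|\wt x-\wh x\|_1-\|\wt x-x\|_1\ge\int_{A^c}|h|-\int_A|h| .
\]
In both cases, $\|h\|_1\le2\ell\|h\|_\infty$.

The component of $h$ at level $j$ is bounded by $C_*2^j\|h\|_1$ for a constant $C_*$. Since $x,\wh x\in\B_J$, it is also bounded by $C(J+j+1)^b2^{-jH}$. Hence, for every $m\ge0$,
\[
\|h\|_\infty\le C_*(2^m-1)\|h\|_1+C(J+m+1)^b2^{-mH}.
\]
Take the largest $m$ with $4C_*\ell(2^m-1)\le1$, so that $2^m\asymp1/\ell$. Combining the two inequalities,
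\[
\|h\|_1\le C\ell^{1+H}\{J+1+\log(1/\ell)\}^b .
\]
If $2^J\ell\ge2^{-J\gamma}$, the expression in braces is at most $C(J+1)$, and the claim follows. Otherwise, it is at most $C\log\{e/(2^J\ell)\}$, and $2^{J(1+H)}\|h\|_1\le C2^J\ell\le C2^{-J\gamma}$.
\end{proof}

\begin{lemma}\label{lem:curv}
Assume \textbf{A2} and \textbf{A3}. Let $\theta\ne\theta'$ be in $\Theta$, $u=(\theta-\theta')/|\theta-\theta'|$ and $z=z(X)$. Then
\[
\E\big[\{F(\theta\cdot z)-F(\theta'\cdot z)\}\chi(u\cdot z)\big]\ge c|\theta-\theta'| .
\]
The same bound holds with $u\cdot z$ in place of $\chi(u\cdot z)$. Moreover, $\pi(\theta,\theta')\ge c|\theta-\theta'|$.
\end{lemma}

\begin{proof}
The integrand is nonnegative. Let $M=2RK^{3/2}$. By \textbf{A2} and \textbf{A3}, the event on which $|u\cdot z|\ge1/K$, $|\theta\cdot z|\le M$ and $|\theta'\cdot z|\le M$ has probability at least $1/K-2K^2R^2/M^2=1/(2K)$. On this event, the integrand is at least $F'(M)|\theta-\theta'|/K^2$. The other two claims follow from $|\chi(t)|\le\min(|t|,1)$.
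\end{proof}

\begin{lemma}\label{lem:instr}
Assume \textbf{A2}. For every unit vector $u$ supported on the levels up to $J$,
\[
|G_u(x)-G_u(x')|\le C2^J\int_0^1\min\{\Lambda,2^{JH}|x-x'|\},\qquad
\E|G_u(X)-u\cdot z(X)|\le C/\Lambda,
\]
where $C$ does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
Let $|\mu|=j$. The interpolation points are separated by a fixed fraction of the length of $I_\mu$, so the Lagrange weights are bounded. Thus $Q_\mu(x)$ is a combination of at most $r+1$ values of $x$ with coefficients bounded by $C2^{jH}$. Each evaluation point lies in $I_\mu$ and has a density bounded by $C2^j$. Therefore the term of index $\mu$ in $G_u$ changes by at most $C2^j\int_{I_\mu}\min\{\Lambda,2^{jH}|x-x'|\}$ when $x$ is replaced by $x'$. Summing over $\mu$ gives the first bound.

For the second, fix the evaluation points and expand $X=\sum_{\mu'}z_{\mu'}(X)2^{-|\mu'|\nu}\psi_{\mu'}$. At each level $j'$, at most $C$ of the numbers $Q_\mu(2^{-j'\nu}\psi_{\mu'})$ are nonzero. If $j'\ge j$, they are bounded by $C2^{-(j'-j)H}$. If $j'<j$, then $Q_\mu$ annihilates the polynomials of degree less than $r$, and Taylor's formula gives the bound $C2^{-(j-j')(r-H)}$. Minkowski's inequality and \textbf{A2} yield $\E Q_\mu(X)^2\le C$. Since $|t-\Lambda\chi(t/\Lambda)|\le t^2/\Lambda$ and $\sum_\mu u_\mu^2\le1$, the second bound follows.
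\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a level $J$, $\theta\in\Theta$ and $u\in\mathcal U_J$, define
\begin{align*}
f_{\theta,u}(y,x)&=\{y-F(\theta\cdot z^J(x))\}\chi(G_u(x)),\\
t_J(\theta)&=\max_{u\in\mathcal U_J}\big|\E\big[\{F(\theta_0\cdot z^J(X))-F(\theta\cdot z^J(X))\}\chi(G_u(X))\big]\big| .
\end{align*}
Note that $|f_{\theta,u}|\le1$ and $t_J(\theta_0)=0$.

\smallskip
\noindent\textsl{Step 1. Identification.}
Let $v=(\theta_0-\theta)^J\ne0$ and $u'=v/|v|$. Choose $u\in\mathcal U_J$ with $|u-u'|\le1/\Lambda$. By Lemma \ref{lem:instr} and \textbf{A2},
\[
\E\{\chi(G_u(X))-\chi(u'\cdot z(X))\}^2\le2\,\E|G_u(X)-u'\cdot z(X)|\le C/\Lambda .
\]
Lemma \ref{lem:curv}, applied to $\theta_0^J$ and $\theta^J$, and the Cauchy--Schwarz inequality give $t_J(\theta)\ge c|v|-K|v|\sqrt{C/\Lambda}$. We now fix $\Lambda$ so large that
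\begin{equation}\label{ident}
t_J(\theta)\ge c\,|(\theta-\theta_0)^J|\qquad\text{for all $J$ and all }\theta\in\Theta .
\end{equation}

\noindent\textsl{Step 2. The effect of the contamination.}
Suppose that $X_i\in\B_J$ and put $\ell=\ell_{\sigma(i)}$. We claim that
\begin{equation}\label{effect}
|f_{\theta,u}(\wt y_i,\wh X_i^J)-f_{\theta,u}(y_i,X_i)|\le C\{\Delta_J(\ell)+2^{-J\gamma}\}.
\end{equation}
If $2^J\ell\ge1$, then $\Delta_J(\ell)=1$ and there is nothing to prove. Otherwise, $\wt y_i=y_i$, and $h=\wh X_i^J-X_i$ vanishes outside a set of measure $2\ell$. By Lemma \ref{lem:instr}, $G_u$ changes by at most $C\min\{2^J\ell,\,2^{J(1+H)}\|h\|_1\}$. By Lemma \ref{lem:repair}, this is bounded by the right hand side of \eqref{effect}.

For the linear predictor, use \eqref{l1}, $|\theta_\mu|\le R2^{-|\mu|\gamma}$ and $\gamma>1/2$ to get
\[
\Big|\sum_{|\mu|\le J}\theta_\mu z_\mu(h)\Big|\le C2^{-J/2}\,2^{J(1+H)}\|h\|_1\le C\{(2^J\ell)^{1+H}+2^{-J\gamma}\}.
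\]
The last step uses Lemma \ref{lem:repair} and $\tau_J2^{-J/2}\le C$. Since $(2^J\ell)^{1+H}\le\Delta_J(\ell)$, this proves \eqref{effect}.

\smallskip
\noindent\textsl{Step 3. The sampling error.}
Let
\[
W_J=\sup_{\theta,u}|(P_n-P)f_{\theta,u}|+2P_n(X\notin\B_J),\qquad Z_J=(W_J-\E W_J)_+ .
\]
The functions $F(\theta\cdot z^J(x))$ form a VC--subgraph class of index at most $C2^J$, and $\log\#\mathcal U_J\le C2^J$. Hence the uniform entropy of $\{f_{\theta,u}\}$ at scale $\delta<1$ is at most $C2^J\log(e/\delta)$; see van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). Their Theorem 2.14.1, \eqref{box} and the bounded differences inequality give
\[
\E W_J\le C\big(\sqrt{2^J/n}+2^{-J\gamma}\big),\qquad \PP(Z_J>t)\le e^{-nt^2/8}\quad\text{for }t>0 .
\]
Besides, \textbf{A2} gives $\E|F(\theta_0\cdot z(X))-F(\theta_0\cdot z^J(X))|\le KR2^{-J\gamma}$. Combining these bounds with \eqref{effect} and \eqref{star}, we obtain a constant $C_1$ such that
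\begin{equation}\label{unif}
\sup_{\theta\in\Theta}|T_J(\theta)-t_J(\theta)|\le C_12^{-J\gamma}+Z_J\qquad\text{for }0\le J\le J^* .
\end{equation}

\noindent\textsl{Step 4. The selection rule.}
Take $C_0=C_1+1$. Let $J'$ be the first $J\le J^*$ with $Z_J>2^{-J\gamma}$, and put $J'=J^*+1$ if there is none. By \eqref{unif}, $\theta_0$ satisfies the constraints of all levels below $J'$. Hence $\wh\theta$ satisfies them too.

If $J'\ge1$, apply \eqref{unif} and \eqref{ident} with $J=J'-1$. This gives
\[
|\wh\theta-\theta_0|\le|(\wh\theta-\theta_0)^J|+2R2^{-J\gamma}\le C2^{-J'\gamma}.
\]
The final bound also holds when $J'=0$, since $\Theta$ is bounded. By \eqref{star}, $n\ge c2^{2J^*\gamma}$, so $\PP(J'=J^*-m)\le\exp(-c2^{2m\gamma})$ for $m\ge0$. Therefore
\[
\E|\wh\theta-\theta_0|^2\le C2^{-2J^*\gamma}\Big\{1+\sum_{m\ge0}2^{2m\gamma}\exp(-c2^{2m\gamma})\Big\}\le C\rho^2 .
\]
The first assertion follows from \textbf{A2}. By H\"older's inequality and the definition of $\Theta$,
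\[
|\wh\alpha-\alpha_0|^2+\|\wh\beta-\beta_0\|^2\le(2R)^{2\nu/\gamma}|\wh\theta-\theta_0|^{2s/\gamma}.
\]
The second assertion now follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For a nonnegative nondecreasing sequence $(a_J)$, let $\Phi(a)=\inf_J(2^{-J\gamma}+a_J)$. Then $\Phi(\min(a,a'))=\min\{\Phi(a),\Phi(a')\}$. Using the smaller of two nearly optimal levels, we also get
\[
\max\{\Phi(a),\Phi(a')\}\le\Phi(a+a')\le\Phi(a)+\Phi(a').
\]
The sequence $\sqrt{2^J/n}$ contributes $n^{-\gamma/(2\gamma+1)}$. In (a), $D_J\asymp\varepsilon+\Delta_J(\ell)$. The three terms of $\Delta_J(\ell)$ contribute, up to constants, $1$, $\ell^{\gamma/(\gamma+1)}$ and the last term of \eqref{headline}, which is the smallest in order. In (b), $D_J=\min\{\kappa,\kappa(2^J\ell)^{1+H}\}$, and the result follows in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

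Fix an index $\lambda$ of level $J$ and let $e_\lambda=2^{-J\nu}\psi_\lambda$. Given $0<\ell\le1$, divide $I_\lambda$ into $N=\lceil2\,\mathrm{Leb}(I_\lambda)/\ell\rceil$ cells of equal length $\delta$, with endpoints $t_0<\dots<t_N$. Thus $2\delta\le\ell$ and $\delta\asymp2^{-J}/N$.

Let $S$ be a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[1/2,\infty)$. Put $S_0=0$, $S_N=1$ and $S_p(t)=S((t-t_p)/\delta)$ for $0<p<N$. The functions $S_p-S_{p-1}$ are nonnegative and add up to $1$, and each product $(S_p-S_{p-1})e_\lambda$ is supported in an interval of length $2\delta$.

Let $f$ be either $S_pe_\lambda$ or a combination of these products with coefficients in $[-1,1]$. Then $\|f\|_\infty\le CN^H\delta^H$ and $\|f^{(r)}\|_\infty\le CN^H\delta^{H-r}$. Using the vanishing moments when $2^{|\mu|}\delta>1$, we get
\begin{equation}\label{scores}
|z_\mu(f)|\le CN^H\min\big\{(2^{|\mu|}\delta)^H,\ (2^{|\mu|}\delta)^{H-r}\big\}.
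\end{equation}
The next lemma joins $-e_\lambda$ to $e_\lambda$ by moving a front repeatedly across $I_\lambda$.

\begin{lemma}\label{lem:path}
Let $c_0=\min(H,1)/(1+H)$. There are an integer $M\le C_2/\Delta_J(\ell)$ and curves $x_0=-e_\lambda,x_1,\dots,x_M=e_\lambda$ such that consecutive curves differ on a set of measure at most $\ell$, and
\[
|z_\lambda(x_m)|\le1,\qquad \sum_{\mu\ne\lambda}|z_\mu(x_m)|\le C\tau_J,\qquad
\sum_{m=0}^M|z_\mu(x_m)|\le C\tau_JM^{1-c_0}\quad(\mu\ne\lambda).
\]
The constants depend only on $H$ and the basis.
\end{lemma}

\begin{proof}
Let $k=\lceil N^H/\tau_J\rceil$ and $M=kN$. Since $N\le1+C/(2^J\ell)$, we have $M\le N+N^{1+H}/\tau_J\le C_2/\Delta_J(\ell)$. For $m=qN+p$, with $0\le q<k$ and $0\le p\le N$, put
\[
x_m=\{-1+2(q+S_p)/k\}\,e_\lambda .
\]
This definition is consistent because $S_0=0$ and $S_N=1$. Consecutive curves differ within an interval of length $2\delta$. The factor in braces lies in $[-1,1]$, so $|z_\lambda(x_m)|\le1$.

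Let $\mu\ne\lambda$ and $w=2^{|\mu|}\delta$. Then $z_\mu(x_m)=(2/k)z_\mu(S_pe_\lambda)$, which by \eqref{scores} is at most $C\tau_J\min(w^H,w^{H-r})$ in absolute value. By orthogonality, it vanishes when $S_p$ is constant on $I_\mu$, and hence unless $I_\mu$ meets $[t_p-\delta/2,t_p+\delta/2]$. For fixed $m$, this leaves at most $C(1+w)$ indices at the level of $\mu$. As $r>H+1$, summing over the levels gives the second bound.

For fixed $\mu$, the proportion of values of $m$ that are left is at most $C\min\{1,(1+1/w)/N\}$. Considering separately $w<1$ and $w\ge1$, we obtain
\[
\frac1M\sum_m|z_\mu(x_m)|\le C\tau_JN^{-\min(H,1)}.
\]
The third bound follows because $M\le2N^{1+H}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J=J^*$. By its definition, either $\sqrt{2^J/n}$ or $D_J$ is at least $2^{-J\gamma}/2$. Let $P_0$ be the law of a curve whose scores are independent random signs. It satisfies \textbf{A1} and \textbf{A2} with $K=1$. Its linear forms satisfy $\E(v\cdot z)^4\le3|v|^4$, so the Paley--Zygmund inequality gives $P_0(|v\cdot z|\ge|v|/2)\ge3/16$.

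\smallskip
\noindent\textsl{Step 1. The case $\sqrt{2^J/n}\ge2^{-J\gamma}/2$.}
Use the law $P_0$ and no contamination. Consider the parameters with coordinates $\pm c_12^{-J\gamma-J/2}$ at level $J$ and zero elsewhere. They lie in $\Theta$ if $c_1$ is small. The Kullback--Leibler divergence between Bernoulli laws with logits $t$ and $t'$ is at most $(t-t')^2/8$. Hence changing one sign gives a divergence between the samples of at most $nc_1^22^{-2J\gamma-J}/2\le2c_1^2$.

For small $c_1$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator with values in this family has a squared euclidean risk of at least $c2^{-2J\gamma}$ at some member. Within the family, $\pi(\theta,\theta')\ge c|\theta-\theta'|$ by Lemma \ref{lem:curv}, and $\|\beta-\beta'\|=2^{J\nu}|\theta-\theta'|$. Replacing an estimator by its nearest member in the relevant distance at most doubles its error. Both bounds follow from \eqref{star}.

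\smallskip
\noindent\textsl{Step 2. A law for the case $D_J\ge2^{-J\gamma}/2$.}
Order the profile so that $\ell_1\ge\dots\ge\ell_n$. We may assume $C_2\ge1$. Put $a=c_12^{-J\gamma}$, where now $c_1=\min\{R,1/(16C_2)\}$, and let $\mathcal I=\{i:\Delta_J(\ell_i)\ge4C_2a\}$.

For $i\in\mathcal I$, let $x_{i,0},\dots,x_{i,M_i}$ be the path given by Lemma \ref{lem:path} for $\ell_i$. Then $aM_i\le1/4$ and
\[
\sum_{i\in\mathcal I}M_i^{-1}\ge n(D_J-4C_2a)/C_2\ge4na .
\]
Let $(w_i)_{i\in\mathcal I}$ be the probabilities proportional to $M_i^{-1}$. They satisfy
\begin{equation}\label{weights}
w_i\,aM_i\le1/(4n).
\end{equation}

Let $g(t)=2F(at)-1$. Define probabilities $p_{i,m}$ on $\{0,\dots,M_i\}$ as follows. Each interior point has mass $a$. The remaining mass is divided between the two ends in such a way that
\begin{equation}\label{centre}
\sum_mp_{i,m}\,g(z_\lambda(x_{i,m}))=0 .
\end{equation}
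The interior mass is at most $1/4$, and $|g(z_\lambda(x_{i,m}))|\le g(1)=-g(-1)$. Hence this is possible, and each end receives mass at least $1/4$.

Draw a type $i$ with probability $w_i$, then a position $m$ with probability $p_{i,m}$, and set $V=x_{i,m}$. Let $X=V+X^0$, where $X^0$ is independent of the type and position, $z_\lambda(X^0)=0$, and the other scores of $X^0$ are independent random signs.

\smallskip
\noindent\textsl{Step 3. This law satisfies the assumptions.}
Since $V=e_\lambda$ and $V=-e_\lambda$ each have probability at least $1/4$, the law of $X$ dominates $P_0/2$. This gives \textbf{A3}. For $\mu\ne\lambda$, Lemma \ref{lem:path} and $aM_i\le1$ give $|z_\mu(V)|\le C\tau_J$ and
\[
\E|z_\mu(V)|\le C\tau_J\sum_iw_i\,aM_i^{1-c_0}\le C\tau_Ja^{c_0}\le C\tau_J2^{-c_0\gamma J}.
\]
Therefore $(\E|z_\mu(V)|^q)^{1/q}\le C(J+1)^b2^{-c_0\gamma J/q}\le Cq^b$. As $|z_\lambda(X)|\le1$, \textbf{A1} holds. By the Cauchy--Schwarz inequality,
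\[
\E\Big\{\sum_{\mu\ne\lambda}v_\mu z_\mu(V)\Big\}^2\le C\tau_J\sum_{\mu\ne\lambda}v_\mu^2\,\E|z_\mu(V)|\le C\tau_J^22^{-c_0\gamma J}|v|^2\le C|v|^2,
\]
which gives \textbf{A2}. These constants depend only on $H,s,b$ and the basis.

\smallskip
\noindent\textsl{Step 4. The coupling.}
Compare $\theta_0=0$ with the parameter $\theta_1\in\Theta$ whose only nonzero coordinate is $a$, at the index $\lambda$. By \eqref{centre}, under both parameters $y$ is a fair coin, independent of the type and of $X^0$. Given these three variables, the position has probabilities $p_{i,m}$ under $0$, and
\[
p_{i,m}\{1+(2y-1)g(z_\lambda(x_{i,m}))\}
\]
under $\theta_1$. The two distribution functions differ by at most $g(1)\le a/2$, whereas every $p_{i,m}$ is at least $a$. Hence the quantile coupling changes the position by at most one, and it does so with probability at most $aM_i$.

Couple the $n$ observations independently in this way. By \eqref{weights}, an observation moves and has type at most $i$ with probability at most $i/(4n)$. We use the inequality of Daniels (1945): the empirical distribution function $\mathbb G_n$ of a uniform sample satisfies $\PP(\sup_t\mathbb G_n(t)/t>4)\le1/4$. It follows that, with probability at least $3/4$, for every $i$ at most $i$ of the moving observations have type at most $i$.

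On this event, list the moving observations by increasing type. The $j$th one has type at least $j$, so its curve changes on a set of measure at most $\ell_j$. Thus the two coupled samples differ by an alteration that the profile allows.

\smallskip
\noindent\textsl{Step 5. Conclusion.}
Under $\theta_1$, the adversary draws the coupled sample from its conditional law given the clean one. It reports the coupled sample if the profile allows this, and the clean one otherwise. The resulting law is within total variation $1/4$ of that of a clean sample under $0$.

By Lemma \ref{lem:curv}, $\pi(\theta_1,0)\ge ca$, and the two slopes are at distance $2^{J\nu}a=c_12^{-Js}$. The two--point bound (Tsybakov, 2009, Theorem 2.2) and \eqref{star} complete the proof.
\end{proof}

\subsection{Proof of Propositions \ref{prop:convex} and \ref{prop:gauss} and Theorem \ref{thm:dich}}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
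Put $J=J^*$, $z_i=z^J(X_i)$ and $\check z_i=z^J(\check X_i)$. By \eqref{star}, $\Delta_J(\ell)\le C2^{-J\gamma}$. This implies $\tau_J(2^J\ell)^{1+H}\le C2^{-J\gamma}$. Indeed, if $\Delta_J(\ell)=1$, then $J$ is bounded, and if $\Delta_J(\ell)=2^J\ell$, then $\tau_J(2^J\ell)^H\le C$. By Lemma \ref{lem:repair} and \eqref{l1}, $|\check z_i-z_i|\le C2^{-J\gamma}$ whenever $X_i\in\B_J$.

Let $v=\theta_0^J-\check\theta$, which we may assume nonzero, and $u=v/|v|$. The first order condition for $\check\theta$ gives
\[
\frac1n\sum_i\{y_i-F(\check\theta\cdot\check z_i)\}\,u\cdot\check z_i\le0 .
\]
Replacing $\check z_i$ by $z_i$ changes the left hand side by at most
\[
E_1=C2^{-J\gamma}\Big(1+\sup_{|u'|=1}\frac1n\sum_i|u'\cdot z_i|\Big)+\frac1n\sum_i(|\check z_i|+|z_i|)\mathbf 1\{X_i\notin\B_J\}.
\]
The squared supremum is at most $K^2$ plus the Frobenius norm of the centred empirical second moment matrix. By \textbf{A1}, \eqref{star} and $\gamma>1/2$, this norm has mean at most $C2^J/\sqrt n\le C$. The variable $|\check z_i|+|z_i|$ has $L^4$ norm at most $C\tau_J2^{J/2}$. With \eqref{box} and H\"older's inequality, we conclude that $\E E_1^2\le C2^{-2J\gamma}$.

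Replacing next the average by its expectation costs at most
\[
E_2=\sup_{\theta\in\Theta}\big|(P_n-P)\big[\{y-F(\theta\cdot z^J)\}z^J\big]\big| .
\]
Fix a coordinate $\mu$, counting the intercept at level $0$. The maps $t\mapsto z_{i\mu}\{F(t/z_{i\mu})-1/2\}$, taken to be zero if $z_{i\mu}=0$, are contractions that vanish at $0$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) at the points $t=z_{i\mu}\,\theta\cdot z_i$. The expected squared supremum for this coordinate is then at most
\[
\frac Cn+\frac{CR^2}{n}\sum_{\mu'}2^{-2|\mu'|\gamma}\,\E\{z_\mu(X)^2z_{\mu'}(X)^2\}\le\frac Cn .
\]
Hence $\E E_2^2\le C2^J/n$.

By Lemma \ref{lem:curv} and \textbf{A2}, the expectation that remains is at least $c|v|-K^2R2^{-J\gamma}$. Thus $|v|\le C(E_1+E_2+2^{-J\gamma})$, and \eqref{star} gives $\E|\check\theta-\theta_0|^2\le C\rho^2$. We conclude as in Theorem \ref{thm:upper}.
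\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Choose $J\ge0$ with $2^J\asymp\ell^{-(1+H)/(\gamma+1+H)}$, and use the notation introduced before Lemma \ref{lem:path}. Then $N\asymp\ell^{-\gamma/(\gamma+1+H)}$ and $N^{-(1+H)}\asymp2^{-J\gamma}\asymp\rho_0$.

Let $a=c_12^{-J\gamma}$ with $c_1$ small, and define $g$ and $\theta_1$ as in the proof of Theorem \ref{thm:lower}. Let $P_X$ be the law of $X$. Under both $0$ and $\theta_1$, $y$ is a fair coin. Given $y$, the curve has law $P_X$ under $0$ and $\{1+(2y-1)g(z_\lambda)\}P_X$ under $\theta_1$. We treat $y=1$. For $y=0$, one changes the sign of the functions $g_p$ below.

Let $h_p=(S_p-S_{p-1})e_\lambda$, omitting those that vanish, and $\zeta_p=\sum_\mu z_\mu(h_p)z_\mu(X)$. Then $\sum_p\zeta_p=z_\lambda(X)$. Summing the squares in \eqref{scores} over the indices $\mu$ for which $I_\mu$ meets the support of the function, we get
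\[
\mathrm{Var}(\zeta_p)\le CN^{2H},\qquad \mathrm{Var}\Big(\sum_p\pm\zeta_p\Big)\le CN^{2H+1}
\]
for every choice of signs.

Let $\varphi$ be the standard normal density and $v(t)=\varphi(t)^{-1}\int_t^\infty g\varphi$. This function solves Stein's equation $tv(t)-v'(t)=g(t)$. Since $g$ is odd and $|g(t)|\le a|t|/2$, we have $|v|\le a/2$ and $|v'(t)|\le a|t|$. Put
\[
g_p(X)=\zeta_p\,v(z_\lambda(X))-z_\lambda(h_p)\,v'(z_\lambda(X)).
\]
The numbers $z_\lambda(h_p)$ are nonnegative and add up to $1$. Hence $\sum_pg_p=g(z_\lambda)$ and $\sum_p|g_p|\le Y$, where $Y=2a\sum_p|\zeta_p|$.

The curve $X^{(p)}=X-\zeta_ph_p/\mathrm{Var}(\zeta_p)$ is independent of $\zeta_p$, and Gaussian integration by parts gives $\E(g_p\mid X^{(p)})=0$. So $X^{(p)}$ has the same distribution under the measures $g_p^-P_X$ and $g_p^+P_X$. Consequently, there is a Markov kernel that maps the first measure to the second and changes a curve only by a multiple of $h_p$.

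Under $\theta_0=0$, the adversary applies the $p$th kernel with probability $g_p^-(X)/\max\{1,\sum_{p'}g_{p'}^-(X)\}$, and otherwise keeps the curve. It alters a set of measure at most $\ell$. If the denominator were always $1$, the resulting law would be $\{1+g(z_\lambda)\}P_X$. The actual law is within total variation $\E(Y-1)_+$ of it.

Now $Y$ is the maximum of the centred Gaussian variables $2a\sum_p\pm\zeta_p$. For small $c_1$, their variances are at most $1/(16N)$ and $\E Y\le1/2$. Gaussian concentration gives
\[
\E(Y-1)_+\le\int_{1/2}^\infty e^{-8Nt^2}dt\le e^{-2N}/8 .
\]
If $\log n\le2N$, the contaminated sample under $0$ and the clean sample under $\theta_1$ are therefore within total variation $1/8$. We conclude as in Step 5 of the proof of Theorem \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(a) We use Beurling's quasi--analyticity theorem; see Koosis (1988, Section VII.B). Let $f$ be continuous on $[-1,1]$, and let $E_m$ be its uniform distance to the polynomials of degree at most $m$. If $\sum_mm^{-2}\log E_m=-\infty$ and $f$ vanishes on a set of positive measure, then $f=0$. The substitution $t\mapsto\cos(\pi t)$ gives the same statement for cosine polynomials on $[0,1]$.

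Since the integral diverges, the slope of the eventually convex function $\omega(e^x)$ is unbounded. Hence $t^3e^{-\omega(t)}$ is eventually nonincreasing. Let $\mathcal V$ be the linear space of the series $\sum_ja_j\phi_j$ with $a_j=O(je^{-\omega(j)})$ as $j\to\infty$. It contains $X$ with probability one.

Every $f\in\mathcal V$ has $E_m=O(m^2e^{-\omega(m)})$, so Beurling's theorem applies to it. Two elements of $\mathcal V$ that differ from $\wt X_i$ on sets of measure at most $\ell<1/2$ agree on a set of positive measure, and therefore coincide. Thus $X_i$ is the only such element.

(b) We construct a bump by the classical convolution method of Ingham (1934). Let $\Omega(t)=2\omega(t)+\sqrt t$. Since the integral converges, there is $k_0$ with
\[
\sum_{k\ge k_0}2^{-k}\lceil\Omega(2^{k+1})\rceil\le\ell/2 .
\]
For each $k\ge k_0$, take $\lceil\Omega(2^{k+1})\rceil$ uniform variables on $[-2^{-k},2^{-k}]$, all independent. Let $h$ be the density of $1/2$ plus the sum of all of them. It is supported in an interval of length $\ell$.

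If $2^k\le j<2^{k+1}$, the characteristic function of each variable of the $k$th group has modulus at most $1/\pi<1/e$ at $j\pi$. Hence $|\langle h,\phi_j\rangle|\le\sqrt2\,e^{-\Omega(j)}$ for $j\ge2^{k_0}$. The function $\beta=\sum_je^{2\omega(j)}\langle h,\phi_j\rangle\phi_j$ thus has coefficients $O(e^{-\sqrt j})$. It is nonzero and infinitely differentiable, and the covariance operator of $X$ maps it to $h$.

It follows that $X^\perp=X-\langle X,\beta\rangle h/\langle h,\beta\rangle$ is independent of $\langle X,\beta\rangle$. When $\beta_0$ is a multiple of $\beta$, it is also independent of $y$. Let $\zeta$ be an independent copy of $\langle X,\beta\rangle$, and let the adversary report $\wt X=X^\perp+\zeta h/\langle h,\beta\rangle$. This curve differs from $X$ only on the support of $h$, has the law of $X$, and is independent of $y$. By symmetry, $y$ is a fair coin when $\alpha_0=0$, so the contaminated pair has the law it has when $\theta_0=0$. The last assertion holds because small multiples of $\beta$ give parameters in $\Theta$.
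\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alqallaf, F., Van Aelst, S., Yohai, V. and Zamar, R. (2009). Propagation of outliers in multivariate data. \emph{Annals of Statistics}, 37:311--331.
\item Bianco, A. and Yohai, V. (1996). Robust estimation in the logistic regression model. \emph{Lecture Notes in Statistics}, 109:17--34.
\item Boente, G. and Valdora, M. (2023). Robust estimation for functional logistic regression models. arXiv:2308.02786.
\item Cardot, H. and Sarda, P. (2005). Estimation in generalized linear models for functional data via penalized likelihood. \emph{Journal of Multivariate Analysis}, 92:24--41.
\item Centofanti, F., Hubert, M. and Rousseeuw, P. (2026). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.
\item Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electronic Journal of Statistics}, 10:3752--3774.
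\item Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis}, 1:54--81.
\item Croux, C. and Haesbroeck, G. (2003). Implementing the Bianco and Yohai estimator for logistic regression. \emph{Computational Statistics and Data Analysis}, 44:273--295.
\item Daniels, H. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proceedings of the Royal Society A}, 183:405--435.
\item Denhere, M. and Billor, N. (2016). Robust principal component functional logistic regression. \emph{Communications in Statistics: Simulation and Computation}, 45:264--281.
\item Diakonikolas, I., Diakonikolas, J., Kane, D., Lee, J. and Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
\item Donoho, D. and Liu, R. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16:552--586.
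\item Donoho, D. and Stark, P. (1989). Uncertainty principles and signal recovery. \emph{SIAM Journal on Applied Mathematics}, 49:906--931.
\item Dou, W., Pollard, D. and Zhou, H. (2012). Estimation in functional regression for general exponential families. \emph{Annals of Statistics}, 40:2421--2451.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli}, 26:1139--1170.
\item Hubert, M., Rousseeuw, P. and Segaert, P. (2015). Multivariate functional outlier detection. \emph{Statistical Methods and Applications}, 24:177--202.
\item Ingham, A. (1934). A note on Fourier transforms. \emph{Journal of the London Mathematical Society}, 9:29--32.
\item Kalogridis, I. (2023). Robust and adaptive functional logistic regression. arXiv:2305.01350.
\item Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
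\item Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\item Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{Proceedings of the 38th International Conference on Machine Learning}. arXiv:2002.04137.
\item Moradi, P., Akbarinodehi, H. and Maddah-Ali, M. (2026). Learning-theoretic foundation for general coded computing: the adversarial setting. arXiv:2610.27440.
\item M\"uller, H.~G. and Stadtm\"uller, U. (2005). Generalized functional linear models. \emph{Annals of Statistics}, 33:774--805.
\item Mutis, M., Beyaztas, U., Simsek, G. and Shang, H. (2022). A robust scalar--on--function logistic regression for classification. \emph{Communications in Statistics: Theory and Methods}.
\item Raymaekers, J. and Rousseeuw, P. (2023). Challenges of cellwise outliers. arXiv:2302.02156.
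\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
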